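# On the convergence factor of inexact Newton methods for small forcing terms and distant starting points

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a solution with non-singular Jacobian, an inexact Newton iteration reduces the error by a factor that is at most slightly larger than the forcing term $\eta_i$. The known proof needs forcing terms that stay away from zero, a continuous Jacobian, and a starting point close to the solution. This paper addresses all three restrictions.

For a smooth system whose first non-linear Taylor term has degree $p+1$, the local estimate holds for a prescribed sequence of forcing terms, bounded away from one, if and only if $\sum_i(\eta_0\cdots\eta_{i-1})^p/\eta_i$ is finite. If the Jacobian is replaced by differences with the residual norm as increment, and the forcing terms stay away from zero, continuity of the Jacobian is not needed. For this variant, equipped with a fallback step, the residual form of the estimate holds on every bi-Lipschitz system apart from a number of exceptional iterations. Averaged over the solutions in a cube containing the starting point, that number has a bound that involves no further smoothness. For a constant forcing term $\eta$ and at most $d\ge3$ unknowns per equation, the bound is $O(\eta^{-d})$, and this exponent is optimal.

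## 1 Introduction

Large systems of non-linear equations $F(x)=0$ are commonly solved with Newton's method, using an iterative solver that stops at a relative residual $\eta_i$. It is natural to ask how much of this linear accuracy is passed on to the non-linear iterate. Idema, Lahaye, and Vuik [10, Thm. 3.1] showed that, close to the solution, the error is reduced by a factor below $(1+\alpha)\eta_i$, with $\alpha>0$ as small as desired.

Their proof needs $\inf_i\eta_i>0$, which excludes the forcing terms that give fast convergence. It also confines the iterates to a neighborhood set by the modulus of continuity of the Jacobian, although their experiments show the predicted behavior far from the solution. We determine exactly which forcing sequences are allowed for smooth systems with a non-zero higher derivative at the solution. For a safeguarded finite difference version of the method on bi-Lipschitz systems, we replace the neighborhood by an average bound on the number of iterations in which the residual estimate fails.

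Section 2 describes the methods and earlier work, and explains the two main ideas on simplified problems. Section 3 contains the convergence theory, with Theorems 3.1 and 3.3 as the main results. Section 4 gives examples that show the limits of this theory. Section 5 discusses applications, and Section 6 concludes.

## 2 Inexact Newton Method

Let $F:\mathbb R^n\to\mathbb R^n$ have a zero $x^*$, and let $J$ denote its Jacobian where it exists. Norms are Euclidean.

**Algorithm 1** (inexact Newton method). For $i=0,1,\dots$, while $F(x_i)\ne0$:

1. Find $s_i$ with $\|F(x_i)+J(x_i)s_i\|\le\eta_i\|F(x_i)\|$.
2. Set $x_{i+1}=x_i+s_i$.

A *run* is any sequence that an algorithm can produce. The linear solver is arbitrary, except that it must return a step whenever the matrix is non-singular.

Write $E_i=\|J(x^*)(x_i-x^*)\|$. Suppose that $J$ is continuous and non-singular at $x^*$, and that $(1+\alpha)\eta_i<1$. The theorem of [10] states that runs starting close enough to $x^*$ satisfy

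$$E_{i+1}<(1+\alpha)\,\eta_i\,E_i. \tag{1}$$

Since $\|F(x_i)\|/E_i$ is close to one there, this is equivalent, up to the choice of $\alpha$, to the residual form [10, Thm. 3.3]

$$\|F(x_{i+1})\|<(1+\alpha)\,\eta_i\,\|F(x_i)\|. \tag{2}$$

The proof bounds the variation of $J$ on one fixed neighborhood by a multiple of $\alpha\eta_i$ for all $i$. This is where $\inf_i\eta_i>0$ enters.

Estimate (1) refines the theorem of Dembo, Eisenstat, and Steihaug [4]. Convergence orders for vanishing forcing terms are given in [4, 7, 15], and explicit convergence radii in [9]. These results do not determine when (1) holds. For non-smooth systems, the usual theory assumes semismoothness and sufficiently small forcing terms [13, 14]. Lipschitz continuity alone does not make Newton's method converge locally [12].

To treat such systems we use differences. Fix $q\in(0,1)$.

**Algorithm 2** (safeguarded difference method). For $i=0,1,\dots$, while $F(x_i)\neq0$:

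1. Set $h_i=\|F(x_i)\|$. For any orthonormal basis $v_1,\dots,v_n$, define $B_i$ by $B_iv_j=(F(x_i+h_iv_j)-F(x_i))/h_i$.
2. Seek $s_i$ such that $r_i=F(x_i)+B_is_i$ satisfies $\|r_i\|\le\eta_ih_i$.
3. If $s_i$ is found and $\|F(x_i+s_i)\|\le qh_i$, set $x_{i+1}=x_i+s_i$.
4. Otherwise take a *fallback step* to any $x_{i+1}$ with $\|F(x_{i+1})\|\le qh_i$.

The ingredients are known. Increments proportional to the residual go back to Steffensen's method, difference Jacobians are analyzed for Lipschitz continuous $J$ in [2, 5], and a similar safeguard is used in [1]. Section 5.2 explains how steps 1 and 4 can be carried out.

### 2.1 Oversolving

Oversolving occurs when the linearization error is larger than the linear residual. Two simplified problems indicate how often this must happen. They serve as motivation only.

First, model the error by $t_{i+1}=\eta_it_i+t_i^2$. Put $\Pi_i=\eta_0\cdots\eta_{i-1}$, with $\Pi_0=1$. Then

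$$\frac{\Pi_i}{t_i}-\frac{\Pi_{i+1}}{t_{i+1}}=\frac{\Pi_i}{\eta_i+t_i}.$$

If $t_i\le\alpha\eta_i$ for all $i$, summation gives $\sum_i\Pi_i/\eta_i\le(1+\alpha)/t_0$. Avoiding oversolving is thus a condition on the whole sequence of forcing terms.

Second, let $G$ be a scalar function with Lipschitz constant $\mu$, and draw $x^*$ uniformly from $[0,1)$. The difference quotients of $G$ over the dyadic intervals containing $x^*$ form a martingale bounded by $\mu$. The sum of their squared increments therefore has mean at most $\mu^2$. On average, the slope changes by more than $\tau$ at no more than $\mu^2/\tau^2$ scales, however irregular $G$ is. An iteration that converges geometrically spends only a bounded number of steps at each scale.

## 3 Convergence Theory

### 3.1 When the Forcing Terms Tend to Zero

In this subsection we assume that:

- $F(x^*)=0$, and $J$ exists near $x^*$,
- $J(x^*)$ is non-singular,
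- $\|J(x)-J(x^*)\|=O(\|x-x^*\|^p)$ for some $p>0$.

We call $p$ *exact* if it is an integer, $F$ is $C^{p+1}$ near $x^*$, and $F^{(p+1)}(x^*)\ne0$. Every analytic system that is not affine has an exact exponent. Define

$$S=\sum_{i=0}^\infty\frac{\Pi_i^{\,p}}{\eta_i}.$$

**Theorem 3.1.** *Let $\alpha>0$. There are constants $c,C,\varepsilon_0>0$, independent of the forcing terms, such that the following holds for Algorithm 1 and every sequence with $0<\eta_i<1/(1+\alpha)$.*

*(a) If $S<\infty$ and $E_0<cS^{-1/p}$, then every run converges to $x^*$, and*

$$E_k<(1+\alpha)\,\eta_i\cdots\eta_{k-1}\,E_i\qquad\text{for all } i<k. \tag{3}$$

*(b) Let $p$ be exact and $0<\varepsilon\le\varepsilon_0$. If every run with $E_0<\varepsilon$ satisfies (1) for all $i$, then $S<\infty$ and $\varepsilon\le CS^{-1/p}$.*

*Proof.* Algorithm 1 is invariant under affine changes of the unknown. We may therefore assume $x^*=0$ and $J(0)=I$, so that $E_i=\|x_i\|$.

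Choose $L,\varepsilon_1>0$ such that $\|J(x)-I\|\le Lt^p\le\frac14$ whenever $t=\|x\|\le\varepsilon_1$. The mean value inequality gives $\|F(x)-x\|\le Lt^{p+1}$. Hence the exact Newton iterate

$$\tilde x=J(x)^{-1}\bigl(J(x)x-F(x)\bigr)$$

satisfies $\|\tilde x\|\le4Lt^{p+1}$.

A point $x'$ is an admissible successor of $x$ precisely when $\|J(x)(x'-\tilde x)\|\le\eta\|F(x)\|$. For $0\le\ell\le\frac14$ we have $\frac{1+\ell}{1-\ell}\le1+3\ell$ and $\frac{1-\ell}{1+\ell}\ge1-2\ell$. Taking $\ell=Lt^p$, we obtain

$$x'\text{ admissible}\ \Longrightarrow\ \|x'\|\le\eta t+7Lt^{p+1}, \tag{4}$$

$$\|x'-\tilde x\|\le\eta t(1-2Lt^p)\ \Longrightarrow\ x'\text{ admissible}. \tag{5}$$

(a) Note that $S\ge1/\eta_0>1$. Choose $c$ such that $(1+\alpha)c\le\varepsilon_1$ and $7L(1+\alpha)^pc^p\le\log(1+\alpha)$. Suppose that $E_j\le(1+\alpha)\Pi_jE_0$ for all $j<k$, which is true for $k=1$. Then these $E_j$ are at most $\varepsilon_1$, and

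$$\sum_{j<k}\frac{7LE_j^p}{\eta_j}\le7L(1+\alpha)^pE_0^pS<\log(1+\alpha).$$

By (4), $E_{j+1}\le\eta_jE_j\exp(7LE_j^p/\eta_j)$. Multiplying over $i\le j<k$ proves (3) for this $k$, and the case $i=0$ continues the induction. Convergence follows from $\Pi_k\to0$.

(b) Taylor expansion gives $F(x)=x+P(x)+o(t^{p+1})$ and $J(x)=I+P'(x)+o(t^p)$, where $P\neq0$ is a homogeneous polynomial map of degree $p+1$. Since $P'(x)x=(p+1)P(x)$,

$$\tilde x=pP(x)+o(t^{p+1}).$$

Put $\delta=1/(2+2\alpha)$. The unit vectors at which $P\ne0$ are dense in the sphere. Choose a finite set $V$ of them such that every unit vector is within $\delta$ of $V$. There are $m>0$ and $\varepsilon_0\in(0,\varepsilon_1]$ such that

$$\|\tilde x\|\ge2mt^{p+1}\qquad\text{for } x=tv,\ v\in V,\ 0<t\le\varepsilon_0. \tag{6}$$

Decrease $\varepsilon_0$ until $\theta=(1+\alpha)^{-1}+7L\varepsilon_0^p<1$ and $2L\varepsilon_0^p/(1-\theta^p)\le\frac12$. By (4), every run with $E_0\le\varepsilon_0$ has $E_i\le\theta^iE_0$. Consequently

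$$D_i=\prod_{j<i}(1-2LE_j^p)\ge\tfrac12.$$

We construct a run with $x_i/E_i\in V$ for all $i$, starting with $E_0=\varepsilon/2$. Given $x_i$, let $\tilde x$ be its exact Newton iterate, and put

$$\tilde E=\|\tilde x\|,\qquad R=\eta_iE_i(1-2LE_i^p).$$

The point $\tilde x$ is admissible, so the hypothesis gives

$$\tilde E<(1+\alpha)\eta_iE_i\le R/\delta. \tag{7}$$

Choose $v\in V$ with $\|\tilde Ev-\tilde x\|\le\delta\tilde E$, and set $x_{i+1}=(R+(1-\delta)\tilde E)\,v$. Then

$$\|x_{i+1}-\tilde x\|\le(R-\delta\tilde E)+\delta\tilde E=R,$$

so this step is admissible by (5).

Let $b_i=mE_i^p/\eta_i$. By (6) and (7), $b_i<1+\alpha$ and $E_{i+1}\ge R+\tilde E/2\ge R(1+b_i)$. Thus $w_i=E_i/(\Pi_iD_i)$ satisfies $w_{i+1}\ge(1+b_i)w_i$. As $p\ge1$,

$$w_i^{-p}-w_{i+1}^{-p}\ge w_i^{-p}\frac{b_i}{1+b_i}\ge\frac{m}{2^p(2+\alpha)}\,\frac{\Pi_i^{\,p}}{\eta_i}.$$

Summing over $i$, with $w_0=\varepsilon/2$, gives $S\le4^p(2+\alpha)m^{-1}\varepsilon^{-p}$. □

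For each individual system with an exact exponent, (1) therefore holds on a neighborhood if and only if $S<\infty$. For large $S$, the best radius is $S^{-1/p}$ up to constant factors. Moreover, whenever (1) holds on a neighborhood, the stronger estimate (3) holds on a possibly smaller one. The factor $(1+\alpha)^i$ of [10, Cor. 3.1] then becomes a single factor $1+\alpha$.

### 3.2 When the Jacobian Is Not Continuous

An iteration of Algorithm 2 only needs $F$ to be close to some linear map at the scale of the current residual.

**Lemma 3.1.** *Let $\mu\ge1$, $0<\tau\le1$, and $\gamma=\tau/(10\mu\sqrt n)$. Let $h=\|F(x)\|>0$ and $\|x-x^*\|\le\mu h$. Suppose that, for some matrix $A$ and all $\|u\|\le5\mu h$,*

$$\|u\|\le\mu\|F(x^*+u)\|,\qquad\|F(x^*+u)-Au\|\le\gamma h. \tag{8}$$

*Then every difference matrix $B$ of Algorithm 2 at $x$ is non-singular, and every $s$ with $\|F(x)+Bs\|\le h$ satisfies*

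$$\|x+s-x^*\|\le5\mu h,\qquad\|F(x+s)-F(x)-Bs\|\le\tau h.$$

*Proof.* Taking $\|u\|=h$ in (8) shows that the smallest singular value of $A$ is at least $1/\mu-\gamma$. The points $x$ and $x+hv_j$ are within $2\mu h$ of $x^*$. Hence $\|(B-A)v_j\|\le2\gamma$ for each $j$, and $\|B-A\|\le2\sqrt n\gamma$.

The smallest singular value of $B$ is thus at least $1/\mu-3\sqrt n\gamma\ge1/(2\mu)$. From $\|Bs\|\le2h$ we get $\|s\|\le4\mu h$, which proves the first estimate. Applying (8) at $x$ and $x+s$ now gives

$$\|F(x+s)-F(x)-Bs\|\le2\gamma h+\|B-A\|\,\|s\|\le10\mu\sqrt n\,\gamma h=\tau h.\qquad\square$$

**Theorem 3.2.** *Let $F$ be differentiable at its zero $x^*$, with $J(x^*)$ non-singular. Let $\alpha>0$ and $0<\underline\eta\le\eta_i\le q/(1+\alpha)$. Then every run of Algorithm 2 that starts close enough to $x^*$ takes no fallback steps, converges to $x^*$, and satisfies (1) and (2) for all $i$.*

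*Proof.* Put $A=J(x^*)$, $\mu=\max\{1,2\|A^{-1}\|\}$, and $\tau=\alpha\underline\eta/2$, and let $\gamma$ be as in Lemma 3.1. Choose $\theta\in(0,\frac12)$ with $(1+\frac\alpha2)\frac{1+\theta}{1-\theta}<1+\alpha$. On some ball $U$ about $x^*$,

$$\|F(x^*+u)-Au\|\le\min\{\gamma\|u\|/(5\mu),\ \theta\|Au\|\}.$$

In particular, $\|u\|\le\mu\|F(x^*+u)\|$ on $U$.

Let $x_0\in U$ be so close to $x^*$ that $5\mu h_0$ is smaller than the radius of $U$. If $x_i\in U$ and $h_i\le h_0$, then Lemma 3.1 gives $x_i+s_i\in U$ and

$$\|F(x_i+s_i)\|\le(\eta_i+\tau)h_i\le(1+\tfrac\alpha2)\eta_ih_i<qh_i.$$

By induction, all steps are accepted, (2) holds, and $x_i\to x^*$. Estimate (1) follows from $(1-\theta)E_i\le h_i\le(1+\theta)E_i$ and the choice of $\theta$. □

**Corollary 3.1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. For almost every $y$, Theorem 3.2 applies to $F=G-y$ at every solution of $G(x)=y$.*

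*Proof.* By Rademacher's theorem, $G$ is differentiable outside a null set, and it maps that set to a null set. By the area formula, it also maps the set where its Jacobian is singular to a null set. See [8, Ch. 3] for both results. □

### 3.3 When the Starting Point Is Far from the Solution

We now count the scales at which (8) fails. For $T\ge1$ define

$$\Phi_1(T)=T^2,\qquad\Phi_2(T)=T^2\log^2(2T),\qquad\Phi_d(T)=T^d\quad(d\ge3).$$

The next lemma is a form of quantitative differentiation, a principle due to Dorronsoro [6]; see also [3]. Its last step is the argument of John and Nirenberg [11]. We claim no novelty for these ideas, and include a proof because we need the precise dependence on $\delta$.

**Lemma 3.2.** *Let $f:\mathbb R^d\to\mathbb R$ have Lipschitz constant at most one, and let $0<\delta\le1$. Call a half-open dyadic cube $Q\subset[0,1)^d$ of side $2^{-k}$ rough if no affine function is uniformly within $\delta2^{-k}$ of $f$ on the concentric cube $3Q$. Let $\nu(z)$ be the number of rough cubes containing $z$. Then, for a constant $C_d$ depending only on $d$,*

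$$\int_{[0,1)^d}\exp\Bigl(\frac{\nu(z)}{C_d\,\Phi_d(1/\delta)}\Bigr)\,dz\le2.$$

*Proof.* All constants depend only on $d$. We may assume $f(0)=0$. Multiply $f$ by a fixed smooth cutoff that equals one on $[-1,2]^d$. The product $g$ has compact support, and $\|\nabla g\|_{L^\infty}+\|\nabla g\|_{L^2}\le C$.

Take a real Schwartz function $\phi$ with $\hat\phi(\xi)=1$ for $\|\xi\|\le1$ and $\hat\phi(\xi)=0$ for $\|\xi\|\ge2$. For $m\ge0$, put $\phi_m(x)=2^{md}\phi(2^mx)$ and $g_m=g*\phi_m$. Then $\|g-g_m\|_{L^\infty}\le C2^{-m}$. Consider the vector-valued functions

$$W_m=\bigl(2^m(g_{m+1}-g_m),\ 2^{-m}D^2g_m\bigr).$$

The transform $\hat W_m$ vanishes for $\|\xi\|>2^{m+2}$, and its first component also vanishes for $\|\xi\|<2^m$. Hence $|\hat W_m|\le C2^{-m}\|\xi\|^2|\hat g|$. Summing over the $m$ with $2^{m+2}\ge\|\xi\|$ and using Plancherel's theorem gives

$$\sum_{m\ge0}\|W_m\|_{L^2}^2\le C\|\nabla g\|_{L^2}^2\le C. \tag{9}$$

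Since $W_m=W_m*\phi_{m+2}$, the Cauchy–Schwarz inequality gives $|W_m|^2\le C\,|W_m|^2*|\phi_{m+2}|$. Let $Q'$ range over all dyadic cubes of side $2^{-m}$ in $\mathbb R^d$. By the rapid decay of $\phi$, we have $\sum_{Q'}\sup_{x\in Q'}|\phi_{m+2}(x-y)|\le C2^{md}$ for every $y$. Therefore

$$\sum_{Q'}\sup_{Q'}|W_m|^2\le C2^{md}\|W_m\|_{L^2}^2. \tag{10}$$

For $Q$ of side $2^{-k}$ and $j\ge0$, put $w_j(Q)=\sup_{3Q}|W_{k+j}|$. For fixed $k$, each $3Q$ is a union of dyadic cubes of side $2^{-k-j}$, and each of these is used at most $3^d$ times. Summing over the dyadic cubes $Q\subset[0,1)^d$ of all sizes, (9) and (10) yield

$$\sum_Q|Q|\,w_j(Q)^2\le C2^{jd}. \tag{11}$$

Let $\ell$ be the first-order Taylor polynomial of $g_k$ at the center of $Q$. For $M\ge1$, write

$$g-\ell=(g-g_{k+M})+\sum_{j<M}(g_{k+j+1}-g_{k+j})+(g_k-\ell).$$

This gives

$$2^k\sup_{3Q}|f-\ell|\le C_12^{-M}+C_1\sum_{j<M}2^{-j}w_j(Q).$$

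Take the least $M\ge1$ with $C_12^{-M}\le\delta/2$, so that $2^M\le C/\delta$. For a rough cube the last sum exceeds $\delta/(2C_1)$. By Minkowski's inequality and (11),

$$\sum_{Q\text{ rough}}|Q|\le C\delta^{-2}\Bigl(\sum_{j<M}2^{j(d/2-1)}\Bigr)^2\le C_2\Phi_d(1/\delta)=:a,$$

where $C_2$ is chosen so that $a\ge1$. Rescaling shows that the rough subcubes of any dyadic cube $Q_0\subset[0,1)^d$ have total volume at most $a|Q_0|$.

Put $K=\lceil2a\rceil$. For $m\ge1$, the set $\{\nu\ge mK\}$ is the disjoint union of the rough cubes that lie in exactly $mK$ rough cubes, counting themselves. For $m=0$ it is the unit cube. In each of these cubes, a point with $\nu\ge(m+1)K$ lies in at least $K$ rough subcubes. Such points fill at most a fraction $a/K\le\frac12$ of the cube.

Thus $|\{\nu\ge mK\}|\le2^{-m}$. Since $e^{1/4}<\frac43$, comparison with the geometric distribution gives

$$\int e^{\nu/(4K)}\le\sum_{m\ge0}2^{-m-1}\bigl(\tfrac43\bigr)^{m+1}=2.$$

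As $4K\le12a$, the lemma follows. □

Consider the systems $F=G-G(x^*)$ with $x^*\in[0,1)^n$, where $G:\mathbb R^n\to\mathbb R^n$ is fixed and:

- $\mu^{-1}\|x-x'\|\le\|G(x)-G(x')\|\le\mu\|x-x'\|$ for all $x,x'$,
- each component of $G$ depends on at most $d\le n$ unknowns.

The second condition always holds with $d=n$. The unit cube is only a normalization, since both conditions and Algorithm 2 are unaffected when $G(x)$ is replaced by $G(z+Dx)/D$ with $D>0$.

**Theorem 3.3.** *Let $0<\tau<q<1$ and*

$$\Gamma=\frac{C_d'\,n}{1-q}\,\Phi_d\Bigl(\frac{n\mu^3}{\tau}\Bigr),$$

*with a suitable constant $C'_d$ depending only on $d$. There is a measurable function $X:[0,1)^n\to[0,\infty]$ with*

$$\int_{[0,1)^n}e^{X(x^*)/\Gamma}\,dx^*\le2 \tag{12}$$

*that has the following property. In every run of Algorithm 2 with $\|x_0-x^*\|\le\sqrt n$ and $0\le\eta_i\le q-\tau$, all but at most $X(x^*)$ iterations accept the Newton step and satisfy*

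$$\|F(x_{i+1})-r_i\|\le\tau\|F(x_i)\|. \tag{13}$$

*In particular, if $\alpha>0$, $0<\underline\eta\le\eta_i\le q/(1+\alpha)$, and $\tau=\alpha\underline\eta/2$, then (2) holds in all but at most $X(x^*)$ iterations.*

*Proof.* Write the components of $G$ as $G_l=\mu f_l\circ\pi_l$, where $\pi_l$ selects $d$ coordinates and $f_l$ has Lipschitz constant at most one. Apply Lemma 3.2 to $f_l$ with $\delta=\tau/(200n\mu^3)$, and denote the counting function by $\nu_l$.

Assign to iteration $i$ the *level* $k\in\mathbb Z$ for which $2^{-k-1}<5\mu h_i\le2^{-k}$. Since $h_{i+1}\le qh_i$, each level contains at most $1+\log2/\log(1/q)\le2/(1-q)$ iterations. Since $h_0\le\mu\sqrt n$, at most $k_0=\lceil\log_2(5\mu^2\sqrt n)\rceil$ negative levels occur.

Call a level $k\ge0$ *good* if, for every $l$, the dyadic cube of side $2^{-k}$ containing $\pi_lx^*$ is not rough for $f_l$. At a good level there are vectors $a_l$ with

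$$|G_l(x^*+u)-G_l(x^*)-a_l^Tu|\le2\mu\delta2^{-k}\qquad\text{for }\|u\|\le2^{-k}.$$

Let $A$ have the rows $a_l^T$. For an iteration at this level and $\|u\|\le5\mu h_i$,

$$\|F(x^*+u)-Au\|\le2\sqrt n\,\mu\delta2^{-k}\le20\sqrt n\,\mu^2\delta h_i=\frac{\tau h_i}{10\mu\sqrt n}.$$

The other hypotheses of Lemma 3.1 follow from the lower Lipschitz bound. Hence a step $s_i$ is found, and $\|F(x_i+s_i)-r_i\|\le\tau h_i$. Because $\eta_i+\tau\le q$, the step is accepted and (13) holds.

The number of iterations at all other levels is at most

$$X(x^*)=\frac2{1-q}\Bigl(k_0+\sum_{l=1}^n\nu_l(\pi_lx^*)\Bigr).$$

Put $b=\max\{2k_0,\,C_d\Phi_d(1/\delta)\}$. Each $\pi_l$ maps the uniform distribution to the uniform distribution. So the exponential of each of the $n+1$ functions $k_0/b$ and $\nu_l(\pi_lx^*)/b$ has integral at most two. By convexity, the same is true for the exponential of their average.

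Finally, $b$ is at most $\Phi_d(n\mu^3/\tau)$ times a constant depending on $d$. We can thus choose $C_d'$ so that $\Gamma\ge2(n+1)b/(1-q)$, which proves (12). The last assertion follows from $\eta_i+\tau<(1+\alpha)\eta_i\le q$. □

By (12), the mean of $X$ is at most $\Gamma$, and $X>t\Gamma$ only on a fraction $2e^{-t}$ of the cube or less. The same $X$ serves all linear solvers, all bases, and all starting points in the cube. Estimate (13) is also two-sided: the non-linear reduction factor is within $\tau$ of the reduction achieved by the linear solver.

The theorem adds information for smooth systems too. Local theory bounds the number of exceptional iterations by the time needed to reach a neighborhood, and that neighborhood can be arbitrarily small for given $n$ and $\mu$. The number $\Gamma$ does not depend on it. We know of no earlier bound of this kind for Newton methods.

### 3.4 When the Linear Solver Converges Linearly

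Suppose that $K_i\ge1$ iterations of the linear solver achieve the forcing term $\eta_i=\rho^{K_i}$ whenever the matrix is non-singular, where $0<\rho<1/(1+\alpha)$. Let $N_i=\sum_{j<i}K_j$. In the setting of Section 3.1 we then have $S=\sum_i\rho^{\,pN_i-K_i}$. If this sum is finite, Theorem 3.1 gives the local estimate

$$E_i<(1+\alpha)\,\rho^{N_i}E_0.$$

The rate per linear iteration is thus that of the linear solver itself.

The criterion separates schedules that look alike. Let $p=1$ be exact. For the doubling schedule $K_i=2^i$ of Sherman [15], every term of $S$ equals $1/\rho$. With these forcing terms, (1) fails for some runs starting arbitrarily close to $x^*$, so [10, Thm. 3.1] does need a restriction on the sequence. For $K_i=2^i+1$ the terms are $\rho^{\,i-2}$, and (3) holds locally.

In the setting of Theorem 3.3, take $K_i=K$ with $(1+\alpha)\rho^K\le q$, and $\tau=\alpha\rho^K/2$. Exceptional iterations do not increase the residual, so

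$$\|F(x_i)\|\le(1+\alpha)^i\,\rho^{\,N_i-KX(x^*)}\,\|F(x_0)\|.$$

## 4 Examples

We first show that the dependence of $\Gamma$ on the forcing term is optimal for $d\ge3$, and optimal up to the logarithmic factor for $d=2$.

**Theorem 4.1.** *Fix $n=d\ge2$, $\alpha>0$, and $q\in(0,1)$. There is a $c_0>0$ such that, for every sufficiently small $\eta>0$, some map $G$ with $\mu=2$ has the following property. For all $x^*$ in a subset of $[0,1)^d$ of measure at least $\frac12$, some run of Algorithm 2 with $\eta_i=\eta$, coordinate differences, and $\|x_0-x^*\|\le1$ violates (2) in at least $c_0\eta^{-d}$ accepted Newton steps.*

*Proof.* Put

$$\sigma=\frac1{50(1+\alpha)\sqrt d},\qquad\lambda=\frac\eta{5\sigma},\qquad H_i=\lambda^{i+1},\qquad t_i=\frac{\sigma H_i}{\sqrt d},\qquad\Lambda_i=t_i\mathbb Z^d.$$

Let $\eta$ be so small that $\lambda\le\min\{\sigma/(48\sqrt d),\,q/10\}$. Put $\beta=(96\sqrt d\,\lambda/\sigma)^d$ and $M=\lfloor1/(2\beta)\rfloor$. For small $\eta$ we have $M\ge c_0\eta^{-d}$. Define

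$$f(x)=\min\Bigl\{0,\ \min_{0\le i<M}\bigl(\tfrac12\operatorname{dist}(x,\Lambda_i)-H_{i+1}\bigr)\Bigr\},\qquad G(x)=x+f(x)e_1.$$

The Lipschitz constant of $f$ is at most $\frac12$, so we can take $\mu=2$.

Consider the solutions with

$$\operatorname{dist}(x^*,\Lambda_i)\ge12H_{i+1}\qquad\text{for all }i<M. \tag{14}$$

As $12H_{i+1}\le t_i/4$, each index excludes a volume of at most $(4/t_i)^d(24H_{i+1})^d=\beta$. So (14) holds on at least half of the cube.

Fix such an $x^*$. Then $f(x^*)=0$. On the ball $U_i$ of radius $10H_i$ about $x^*$, the terms of $f$ with index below $i$ are non-negative. Hence $-H_{i+1}\le f\le0$ on $U_i$ for $i\le M$, and $f=-H_{i+1}$ on $U_i\cap\Lambda_i$ for $i<M$.

Say that $x\in\Lambda_i$ has *type* $i$ if

$$x-x^*=cH_ie_1+g,\qquad\tfrac12\le c\le3,\qquad\|g\|\le\sigma H_i.$$

For each such $c$, a point of $\Lambda_i$ nearest to $x^*+cH_ie_1$ has this form. At a point of type $i\le M$, the residual norm $h$ satisfies $|h-cH_i|\le(\sigma+\lambda)H_i\le H_i/25$. Therefore

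$$\tfrac25H_i\le h\le4H_i,\qquad cH_i\le\tfrac32h. \tag{15}$$

Let $x=x^*+u$ have type $i<M$, and write $a=H_{i+1}$. The points $x$ and $x+he_j$ lie in $U_i$. Thus $F(x)=u-ae_1$, and the difference matrix is $B=I+e_1w^T$ with $0\le w_j\le a/h$. By (15),

$$\|w\|\le\tfrac52\sqrt d\,\lambda,\qquad0\le w_1cH_i\le\tfrac32a,\qquad|w^Tg|\le\tfrac12a.$$

So $c'=1+w^Tu/a$ lies in $[\frac12,3]$. Choose $x'=x^*+u'$ of type $i+1$ with $u'=c'ae_1+g'$ and $\|g'\|\le\sigma a$. The linear residual of the step from $x$ to $x'$ is

$$F(x)+B(u'-u)=g'+(w^Tu')\,e_1.$$

Its norm is at most $\sigma a+10\sqrt d\,\lambda a\le2\sigma a=\frac25\eta H_i\le\eta h$, so the step is admissible. Applying (15) at both points gives

$$(1+\alpha)\eta\le\frac\lambda{10}\le\frac{\|F(x')\|}{\|F(x)\|}\le10\lambda\le q.$$

The step is therefore accepted and violates (2). A point of type $0$ is within $4\lambda\le1$ of $x^*$, and from it we obtain $M$ such steps. □

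The average over $x^*$ cannot be replaced by a bound for every $x^*$. Take $M=\infty$ above, with an infimum in the definition of $f$. The middle half of each interval of the grid $t_i\mathbb Z$ contains an interval of the grid $t_{i+1}\mathbb Z$. Choosing the first coordinate of $x^*$ in a nested sequence of such middle halves gives (14) for all $i$. The run then violates (2) in every iteration.

The differences cannot be replaced by the exact Jacobian either. For Theorem 3.2, take $F(x)=x+\frac14x^2\sin(1/x)$ with $F(0)=0$. At $x=1/((2k+1)\pi)$, the exact Newton step leads to $x/5$. This violates (1) whenever $(1+\alpha)\eta\le\frac15$.

For Theorem 3.3, take the analytic functions $G(x)=x+\sin(mx)/(4m)$, which all have $\mu=\frac43$. Let $\alpha=1$, $q=\frac12$, and $0<\eta\le\frac1{20}$. From a point of $(2\pi/m)\mathbb Z$, take the exact Newton step and round the result to the same grid. The linear residual is below $4/m$, and $|F(x')-F(x)/5|\le\pi/m$.

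As long as $|F(x)|\ge4/(\eta m)$, this step is admissible and its reduction factor lies in $[\frac3{20},\frac14]$, so it is accepted and violates (2). Start at a grid point at a distance between $\frac12$ and $1$ from $x^*$. For every $x^*$, the number of violations then grows at least like $\log m$.

## 5 Applications

### 5.1 Forcing Terms

For smooth systems with an exact exponent, the sum $S$ tests a planned schedule for oversolving. Up to constants, $S^{-1/p}$ also tells how good the starting point must be.

For bi-Lipschitz systems, Theorem 3.3 shows that small forcing terms pay off without further smoothness. To reduce the residual by a small factor $\epsilon$, take $\eta_i=\tau=(\log\frac1\epsilon)^{-1/(d+2)}$ in Algorithm 2. By (13), the number of iterations is at most

$$X(x^*)+\Bigl\lceil\frac{\log(1/\epsilon)}{\log(1/(2\tau))}\Bigr\rceil.$$

By (12), the mean of the first term is of lower order than the second. The mean of this bound is thus $O(\log\frac1\epsilon/\log\log\frac1\epsilon)$ as $\epsilon\to0$, uniformly over all systems with given $n$ and $\mu$. The fallback condition alone guarantees only $O(\log\frac1\epsilon)$ iterations.

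### 5.2 Linear Solver and Fallback Step

The matrix $B_i$ need not be formed. Unpreconditioned Jacobian-free GMRES takes differences along its orthonormal Arnoldi vectors. Completing these to a basis defines a matrix $B_i$ for which the computation is ordinary GMRES, as in [2]. Theorems 3.2 and 3.3 therefore cover this solver when the increment is $\|F(x_i)\|$.

For bi-Lipschitz $G$, a fallback step can always be found by a finite search. The solution is within $\mu h_i$ of $x_i$, so every $qh_i/\mu$-net of that ball contains an acceptable point. The cost of this search is exponential in $n$.

If also $(G(x)-G(x'))^T(x-x')\ge\|x-x'\|^2/\mu$, a single evaluation suffices. For $x_{i+1}=x_i-\mu^{-3}F(x_i)$, expanding the square gives $\|F(x_{i+1})\|^2\le(1-\mu^{-4})h_i^2$. This is a fallback step whenever $q\ge\sqrt{1-\mu^{-4}}$.

## 6 Conclusions

For smooth systems with a non-singular Jacobian and an exact exponent $p$, the local estimate (1) holds precisely for the forcing sequences with $S<\infty$. For large $S$ the best radius has order $S^{-1/p}$, and on a ball of that order the factor $1+\alpha$ is paid only once.

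With differences at the scale of the residual, and forcing terms bounded away from zero, the estimate needs only a non-singular derivative at the solution. On bi-Lipschitz systems, the safeguarded method satisfies the residual form from distant starting points as well, apart from exceptional iterations whose mean number is bounded independently of further smoothness. This bound is false for the exact Jacobian, and false without the average over solutions.

The dependence of the bound on the forcing term is optimal for $d\ge3$. Its constants are large, and we do not claim that its dependence on $n$, $\mu$, or $\alpha$ is optimal.
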